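\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{A Short Proof that Transmitted Correlation Yields Positive Capacity under Energy-Limited Displaced Thermal Jamming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A jammer who can imitate the sender prevents communication with deterministic codes. N\"otzel and Seitz studied this problem for a $50:50$ beam-splitter with homodyne detection, where sender and jammer inject displaced thermal states under an energy limit per transmission. Their main theorem says when the deterministic capacity vanishes, and that either common randomness or a correlated mode kept by the sender gives positive capacity for all positive energy limits. We give a short, elementary proof of all four parts of this theorem, with a misprinted inequality in the second part corrected. The new step is a two-pulse protocol whose decoder turns the jamming of the second pulse into a positive factor, which cannot change the sign of a mean. One calculation covers both two-mode squeezed vacuum and classically correlated thermal light. No coding theorem is assumed.
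\end{abstract}

\section{Introduction}
The Arbitrarily Varying Channel (AVC) of Blackwell, Breiman and Thomasian \cite{bbt} describes a link whose state is chosen by an adversary in every transmission. For finite alphabets, its deterministic capacity $C$ under the average error criterion either vanishes or equals the capacity $\bar C$ with common randomness \cite{elimination}. It vanishes exactly when the channel is \emph{symmetrizable}, meaning that the jammer can pose as a second sender \cite{ericson,positivity}. On the Gaussian AVC, this happens once the jammer has as much power as the sender \cite{csiszarNarayan}.

Ahlswede and Cai \cite{ahlswedeCai} showed that a correlated source outside the jammer's control can replace common randomness. N\"otzel and Seitz \cite{ns} asked whether correlation still helps \emph{if it has to travel through the jammed channel itself}. In their model, a sender with energy $E$ and a jammer with energy $P$ per transmission feed displaced thermal states into a $50:50$ beam-splitter, and the receiver uses homodyne detection. For $P\geq E$ one has $C=0$. The central assertion of their theorem is that the capacity is positive for all $E,P>0$ if the sender may keep and measure a mode that is correlated with the transmitted one.

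The argument for this assertion in \cite{ns} reduces all measurement results to their signs. It computes quadrant probabilities of a bivariate normal distribution and places them in a triangle of binary distributions. It then bounds their distance from product distributions through a determinant inequality and Plackett's formula, and applies the coding theorem of Ahlswede and Wolfowitz \cite{ahlswedeWolfowitz}. The later paper \cite{nsEntanglement} takes a similar route for a model with three input symbols. The main result of \cite{snThermal} concerns a different setting, with preshared randomness and general quantum measurements. We know of no other proof of the theorem of \cite{ns}.

In this work, we prove the theorem by estimating means and variances. To convey a bit $b=\pm1$, the sender transmits one half of a correlated state. If the other half indicates a large fluctuation in the direction $b$, the sender confirms this with a coherent pulse, and otherwise sends the vacuum. From the two outcomes $Y_1,Y_2$ the receiver forms
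\begin{align}
T=Y_1e^{\mu Y_2}.
\end{align}
For a suitable constant $\mu$, the confirmed rounds dominate the mean of $T$, and in these rounds the fluctuation outweighs the jammer on average. Whatever the jammer adds to $Y_2$ only multiplies the mean by a positive number. The mean therefore has sign $b$, and Chebyshev's inequality turns this into a positive rate. None of the tools listed in the previous paragraph is needed. The protocol also avoids a step of \cite{ns} that fails for strong jammers (Remark \ref{rem:signs}).

The remaining ingredients are known. The converse is the usual symmetrization argument \cite{ericson,csiszarNarayan,ns}. The antipodal signals for $C>0$, the shared random signs for $\bar C>0$, and the idea of following a correlated pulse by an adaptively chosen coherent one are taken from \cite{ns}. Obtaining a positive rate from a statistic that separates two inputs goes back to Kiefer and Wolfowitz \cite{kieferWolfowitz}; see \cite{bocheCaiCai} for its use with correlated sources. We prove the version we need by concatenating a repetition code with a Gilbert code \cite{gilbert}. The weight $e^{\mu Y_2}$ is an exponential tilt, as in large deviation theory. Confirmation signals are familiar from feedback coding \cite{yamamotoItoh}, and the selection of large homodyne outcomes from quantum key distribution \cite{silberhorn}.

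\section{System Model and Result}
\paragraph{System Model}
We use the model of \cite{ns}. Let $S_N(\alpha)$ be the thermal state with $N\geq0$ photons on average, displaced by $\alpha\in\mathbb C$, so that $S_0(\alpha)$ is the coherent state $|\alpha\rangle$. For $E,P>0$, the alphabets of sender and jammer are
\begin{align}
\mathcal S=\{S_N(\alpha):N+|\alpha|^2\leq E\},\qquad
\mathcal J=\{S_N(\beta):N+|\beta|^2\leq P\}.
\end{align}
Homodyne detection measures the quadrature $\hat q=(\hat a+\hat a^\dagger)/2$. In the state $S_N(\alpha)$ it is Gaussian with mean $\Re\alpha$ and variance $(2N+1)/4$.

The beam-splitter combines the transmitted mode $R$ and the jammer's mode $J$ into $(\hat a_R+\hat a_J)/\sqrt2$. Other phase conventions amount to rotations of the inputs, which leave all alphabets invariant. The receiver homodynes this mode, and we multiply the outcome by $\sqrt2$, which changes no capacity. The measured observable is then $\hat q_R+\hat q_J$, so the outcome is
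\begin{align}\label{eqn:channel}
Y=X+Z,
\end{align}
where $X$ and $Z$ are independent and have the quadrature distributions of the two inputs. In particular, a coherent signal with real amplitude $\alpha$, jammed by $S_N(\beta)\in\mathcal J$, gives $Y=\alpha+G$. Here $G$ is Gaussian with mean $\Re\beta$ and variance $(N+1)/2$. Its distribution does not depend on $\alpha$, and
\begin{align}\label{eqn:G}
|\Ex G|\leq\sqrt P,\qquad \Var G\leq\tfrac12(P+1),\qquad \Ex G^2\leq P+1.
\end{align}

\begin{definition}[Deterministic Code (DC)]
A DC of length $n$ with $M$ messages is a map $f:[M]\to\mathcal S^n$ together with pairwise disjoint measurable sets $D_1,\ldots,D_M\subset\mathbb R^n$. Message $m$ is sent as the product state $f(m)$ and is decoded correctly if $Y^n\in D_m$.
\end{definition}

\begin{definition}[Common Randomness-Assisted Code (CRAC)]
A CRAC is a finite family of DCs with the same $n$ and $M$. One member is drawn uniformly at random and made known to sender and receiver, but not to the jammer.
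\end{definition}

\begin{definition}[Correlated Code (CC)]
In each transmission of a CC, the sender prepares a two-mode state from $\mathcal Q=\{\rho_{SR}:\rho_R\in\mathcal S\}$, transmits $R$ and homodynes $S$. The state may depend on the message and on the sender's earlier outcomes. The receiver uses disjoint decoding sets as in a DC.
\end{definition}

We write $A$ for the sender's outcome. Since $\hat q_S,\hat q_R,\hat q_J$ commute, \eqref{eqn:channel} remains valid for a CC: given the past, $(A,X)$ has the joint quadrature distribution of $\rho_{SR}$, and $Z$ is independent of $(A,X)$.

\begin{definition}[Capacities]
The success probability of a code $\mathcal C$ from any of the three classes is
\begin{align}
\mathrm{succ}(\mathcal C)=\inf_{\mathbf j^n\in\mathcal J^n}\frac1M\sum_{m=1}^M\Prob(m\text{ is decoded}\mid m\text{ is sent},\ \mathbf j^n).
\end{align}
A rate $r$ is achievable if there are codes $\mathcal C_n$ of length $n$ with $\mathrm{succ}(\mathcal C_n)\to1$ and $\liminf_n\frac1n\log M_n\geq r$. The suprema of the rates achievable with DCs, CRACs and CCs are denoted by $C$, $\bar C$ and $C_Q$, respectively.
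\end{definition}

\begin{remark}\label{rem:states}
The set $\mathcal Q$ contains the two-mode squeezed vacuum with $E$ photons per mode, which is entangled. It also contains the separable state obtained by splitting $S_{2E}(0)$ on a $50:50$ beam-splitter. Both are centered Gaussian states with marginals $S_E(0)$. They have $\Cov(A,X)=\frac12\sqrt{E(E+1)}$ and $\Cov(A,X)=\frac12E$, respectively.
\end{remark}

The result to be proved is \cite[Theorem 1]{ns}.

\begin{theorem}\label{thm:main}
In the model above, the following hold for all $E,P>0$.
\begin{enumerate}
\item\label{p1} If $P\geq E$, then $C=0$.
\item\label{p2} If $E>P$, then $C>0$.
\item\label{p3} $\bar C>0$.
\item\label{p4} $C_Q>0$. Coherent states together with either one of the states in Remark \ref{rem:states} suffice.
\end{enumerate}
\end{theorem}

\begin{remark}
The hypothesis of property \ref{p2} is printed as $E<P$ in \cite{ns}. This would contradict property \ref{p1}, and the proof given there uses $\sqrt E-\sqrt P>0$. The second sentence of property \ref{p4} corresponds to \cite[Remark 4]{ns}.
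\end{remark}

All three positivity statements are obtained from one criterion. A \emph{scheme} of length $\ell$ sends one bit $b\in\{-1,1\}$ in $\ell$ transmissions, using the means of one of the three code classes. The receiver computes a real number $T$ from the $\ell$ outcomes and from the common randomness, if there is any. We call the scheme \emph{separating} if there are constants $\delta,V\in(0,\infty)$ with
\begin{align}\label{eqn:separating}
\Ex[bT]\geq\delta,\qquad\Var T\leq V\qquad\text{for both $b$ and all }\mathbf j^\ell\in\mathcal J^\ell.
\end{align}
Lemma \ref{lem:coding} in the appendix shows that a code class with a separating scheme has positive capacity.

\begin{proof}[Proof of property \eqref{p1}]
Since $\mathcal S\subset\mathcal J$, every codeword of a DC is an admissible jamming sequence. Let $W_{ml}$ be the distribution of $Y^n$ when the sender uses $f(m)$ and the jammer uses $f(l)$. By \eqref{eqn:channel} we have $W_{ml}=W_{lm}$, and hence $W_{ml}(D_m)+W_{lm}(D_l)\leq1$ for $l\neq m$. Averaging over the jammer's codeword gives, for $M\geq2$,
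\begin{align}
\mathrm{succ}(\mathcal C)\leq\frac1{M^2}\sum_{l,m=1}^MW_{ml}(D_m)\leq\frac1{M^2}\left(\binom M2+M\right)=\frac12+\frac1{2M}\leq\frac34.
\end{align}
Thus no positive rate is achievable.
\end{proof}

\begin{proof}[Proof of property \eqref{p2}]
Send $|b\sqrt E\rangle$ and let $T=Y=b\sqrt E+G$. By \eqref{eqn:G} we have $\Ex[bT]\geq\sqrt E-\sqrt P>0$ and $\Var T\leq P+1$, so Lemma \ref{lem:coding} applies.
\end{proof}

\begin{proof}[Proof of property \eqref{p3}]
Let $U$ be a shared uniform sign. Send $|Ub\sqrt E\rangle$ and let $T=UY=b\sqrt E+UG$. As $U$ is independent of $G$, we have $\Ex[bT]=\sqrt E$ and $\Var T=\Ex G^2\leq P+1$, so Lemma \ref{lem:coding} applies.
\end{proof}

\begin{proof}[Proof of property \eqref{p4}]
Let $\rho_{SR}$ be either state from Remark \ref{rem:states}. Since $(A,X)$ is centered and jointly Gaussian, $\Ex[X\mid A]=\kappa A$ with $\kappa=\Cov(A,X)/\Var A>0$. Define the positive constants
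\begin{align}
\tau=\sqrt P+1,\qquad p=\Prob(\kappa A\geq\tau),\qquad\theta=\frac\tau p,\qquad\mu=\frac{\ln(1+\theta)}{\sqrt E}.
\end{align}

\paragraph{Protocol}
The sender first transmits the $R$ mode of $\rho_{SR}$ and measures $A$. Let $F=1$ if $b\kappa A\geq\tau$ and $F=0$ otherwise. By symmetry of $A$, we have $\Prob(F=1)=p$ for both values of $b$. The sender then transmits $|F\sqrt E\rangle$, with an unused $S$ mode in the vacuum. Both transmissions are admissible in a CC. The receiver computes $T=Y_1e^{\mu Y_2}$.

\paragraph{Effective Channel}
Fix the two jamming states. Then $Y_1=X+Z$ and $Y_2=F\sqrt E+G$, where $G$ is independent of $(A,Y_1)$ and obeys \eqref{eqn:G}. By the choice of $\mu$,
\begin{align}\label{eqn:factor}
T=Y_1(1+\theta F)\cdot e^{\mu G},
\end{align}
and the two factors are independent. From $|\Ex Z|\leq\sqrt P$ we get
\begin{align}
\Ex[bY_1\mid A]\geq b\kappa A-\sqrt P.
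\end{align}
The right-hand side has mean $-\sqrt P$ and is at least $1$ whenever $F=1$. Therefore
\begin{align}
\Ex[bY_1(1+\theta F)]\geq-\sqrt P+\theta p=1.
\end{align}
Together with \eqref{eqn:factor} and Jensen's inequality, this yields
\begin{align}
\Ex[bT]\geq\Ex e^{\mu G}\geq e^{-\mu\sqrt P}.
\end{align}
For the variance, note that $\Ex Y_1^2=\Ex X^2+\Ex Z^2\leq E+P+1$ and that $\Ex e^{2\mu G}=\exp(2\mu\Ex G+2\mu^2\Var G)$. By \eqref{eqn:factor} and \eqref{eqn:G},
\begin{align}
\Var T\leq\Ex T^2\leq(1+\theta)^2(E+P+1)\,e^{2\mu\sqrt P+\mu^2(P+1)}.
\end{align}
Neither bound depends on $b$ or on the jamming states. The scheme is thus separating, and Lemma \ref{lem:coding} gives $C_Q>0$.
\end{proof}

\begin{remark}
The sender may measure $S$ after $R$ has left, so no pulse is selected for high energy before its transmission. The protocol profits from the rare large fluctuations of thermal light, a possibility already noted in \cite[Remark 5]{ns}. The resulting rate is explicit, but very small when $P$ is much larger than $E$. We have not optimized any of the rates.
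\end{remark}

\begin{remark}\label{rem:signs}
The protocol of \cite{ns} sends $|b\sgn(A)\sqrt E\rangle$ as the second pulse, and its receiver keeps $B=\sgn(Y_1)\sgn(Y_2)$. The paragraph ``Effective Channel'' of \cite{ns} concludes that $b\mapsto B$ is always a binary symmetric channel with crossover probability below $1/2$. That step treats $\sgn(Y_1)$ as uniform, but only $\sgn(A)$ is guaranteed to be uniform. Indeed, let the jammer send $|\sqrt P\rangle$ and then $|s\sqrt P\rangle$, with $s=\pm1$. The distributions of $Y_1-\sqrt P$ and $Y_2-s\sqrt P$ do not depend on $P$. For fixed $E$ and $P\to\infty$ we therefore have $\Prob(B=s)\to1$ for both values of $b$, so the conclusion fails for large $P$. The proof above shows that the theorem itself is unaffected.
\end{remark}

\section{Appendix}
It remains to turn a separating scheme into a code of positive rate.

\begin{lemma}\label{lem:coding}
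Suppose that one of the three code classes has a scheme of length $\ell$ satisfying \eqref{eqn:separating}, and let $k=\lceil16V/\delta^2\rceil$. Then the capacity of that class is at least $\frac1{k\ell}\log\frac{10}9$.
\end{lemma}

\begin{proof}
To send a bit $b$, run the scheme $k$ times, each time with fresh states and, for CRACs, fresh common randomness. For every fixed jamming sequence the results $T_1,\ldots,T_k$ are independent. Hence $b\sum_iT_i$ has mean at least $k\delta$ and variance at most $kV$. The receiver estimates $b$ as $1$ if $\sum_iT_i>0$ and as $-1$ otherwise. By Chebyshev's inequality, the estimate is wrong with probability at most $V/(k\delta^2)\leq1/16$.

Given $n\geq k\ell$, let $L=\lfloor n/(k\ell)\rfloor$. As the message set, take a maximal set $K\subset\{-1,1\}^L$ whose pairwise Hamming distances exceed $L/4$. By maximality, the balls of radius $L/4$ around its words cover $\{-1,1\}^L$. Each ball contains
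\begin{align}
\sum_{i\leq L/4}\binom Li\leq\sum_{i=0}^L\binom Li2^{L/4-i}=\left(2^{1/4}\cdot\tfrac32\right)^L\leq\left(\tfrac95\right)^L
\end{align}
words, so $|K|\geq(10/9)^L$.

Send the $L$ bits of a word of $K$ one after another as above, and send the vacuum in the remaining $n-k\ell L$ transmissions. The receiver outputs the word of $K$ within distance $L/8$ of the $L$ estimates, if there is one. There is at most one such word, so the decoding sets are disjoint. This code belongs to the same class as the scheme.

Fix any message and any jamming sequence. The number $H$ of wrong estimates is a sum of $L$ independent indicators, each with mean at most $1/16$. Thus $\Ex H\leq L/16$ and $\Var H\leq L/16$. Decoding fails only if $H>L/8$, and Chebyshev's inequality gives
\begin{align}
\Prob(H>L/8)\leq\frac{L/16}{(L/16)^2}=\frac{16}L.
\end{align}
As $n\to\infty$, this bound tends to zero and $L/n\to1/(k\ell)$, which proves the claim.
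\end{proof}

\end{document}
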